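\documentclass[11pt]{article}

\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheoremstyle{break}{\topsep}{\topsep}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\suppt}{\mathrm{suppt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\Pow}{\mathcal{P}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}

\title{The top-value reduction for coalgebraic HFL\\ without fixed-point iteration}
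\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Tay, Beohar, and Grellois that a formula of coalgebraic higher-order modal fixed-point logic (HFL) expresses the value of a finite lattice-valued automaton. The hypotheses are theirs: the transition functor preserves inclusions and weak wide pullbacks, and has elements with certain prescribed finite supports. Where earlier proofs compute a higher-order least fixed-point from its approximants, this one exhibits a single prefixed point taking at most two values.
\end{abstract}

\tableofcontents

\section{Introduction}

The higher-order modal fixed-point logic (HFL) of \citet{VV2004} adds recursively defined functions on predicates to the modal $\mu$-calculus. Such a function can range over all input words of an automaton, so questions about automata become model-checking problems. \citet{AL2007} treated universality of nondeterministic finite automata in this way. \citet[Theorem~3.5]{MKT2021} expressed the value of a probabilistic automaton \citep{Rabin1963} in a probabilistic version of HFL, whose model-checking problem therefore inherits the undecidability of the value-1 problem \citep{GO2010}.

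\citet{TBG2026} interpreted HFL over coalgebras, with truth values in any complete lattice, using predicate liftings in the tradition of \citet{Pattinson2003} and \citet{CKP2011}. Their main result, Theorem~3.4 of that paper, extends the probabilistic reduction to finite automata whose transitions are described by a functor $F$. It assumes that $F$ preserves inclusions and weak wide pullbacks and that, for each state $q$, some element of $F(Q\times\Sigma)$ has support $\{q\}\times\Sigma$, where $Q$ is the state set and $\Sigma$ is the alphabet. Their proof, like the probabilistic one, writes a least fixed-point as the limit of its finite approximants, expands these into formulas indexed by words, and evaluates those formulas by induction.

There are well-known ways to learn about a least fixed-point without computing all of it. Any prefixed point bounds it from above, which is the induction principle of \citet{Park1969}. Step functions are used for approximate upper bounds by \citet[Section~5]{KDG2020}. Local algorithms evaluate a recursive function only at the arguments that are needed \citep{AL2007,BKLS2020}. For automata, such algorithms are closely related to the antichain method of \citet{DDHR2006}, which works with downward-closed families of sets of states.

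We use these ideas to reprove the theorem of Tay, Beohar, and Grellois at full strength, for the same coalgebra and the same formula. The point is that the predicates computed by the automaton generate a downward-closed set which the recursive calls never leave. A function that is suitably constant on this set, and $\top$ elsewhere, is then a prefixed point, and the bound it gives is exact. The proof needs no approximants, no continuity argument, and no description of the least fixed-point.

\section{Syntax and semantics}

We recall the logic of \citet[Section~2]{TBG2026}. Let $\bB$ be a complete lattice and $T\colon\Set\to\Set$ a functor. Sets of functions into a lattice are always ordered pointwise.

\begin{definition}
An $n$-ary \emph{modality} for $T$, where $n\geq 0$, is a family of monotone maps $\heartsuit_S\colon(\bB^S)^n\to\bB^{TS}$, one for each set $S$, which is natural: for every function $k\colon R\to S$,
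\[
  \heartsuit_S(h_1,\dots,h_n)\circ Tk=\heartsuit_R(h_1\circ k,\dots,h_n\circ k).
\]
Over a given set of modalities, \emph{types} and \emph{formulas} have the forms
\begin{align*}
  \tau&\Coloneqq\bullet\mid\tau\to\tau,\\
  \varphi&\Coloneqq\top\mid\bot\mid X\mid\varphi\land\varphi\mid\varphi\lor\varphi\mid\heartsuit(\varphi,\dots,\varphi)\mid\lambda X^\tau.\varphi\mid\varphi\varphi\mid\mu X^\tau.\varphi\mid\nu X^\tau.\varphi.
\end{align*}
Formulas are typed as in the simply-typed $\lambda$-calculus. The constants, connectives, and modalities operate at type $\bullet$, and a fixed-point formula has the same type as its variable and its body.
\end{definition}

\begin{definition}\label{def:semantics}
Let $\bS=(S,\sigma)$ be a \emph{$T$-coalgebra}, that is, a set $S$ with a map $\sigma\colon S\to TS$. Put $S_\bullet\coloneqq\bB^S$, and let $S_{\tau\to\tau'}$ consist of the monotone maps $S_\tau\to S_{\tau'}$. These are complete lattices, with infima and suprema computed pointwise. Given a valuation $\eta$ of its free variables, a formula $\varphi$ of type $\tau$ denotes an element $\sem{\varphi}_\eta\in S_\tau$. Variables, abstraction, and application have their usual meanings, the symbols $\top,\bot,\land,\lor$ denote the lattice operations of $S_\bullet$, and
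\begin{align*}
  \sem{\heartsuit(\varphi_1,\dots,\varphi_n)}_\eta&\coloneqq\heartsuit_S(\sem{\varphi_1}_\eta,\dots,\sem{\varphi_n}_\eta)\circ\sigma,\\
  \sem{\mu X^\tau.\varphi}_\eta&\coloneqq\inf\{\,u\in S_\tau:\sem{\varphi}_{\eta[X\mapsto u]}\leq u\,\},\\
  \sem{\nu X^\tau.\varphi}_\eta&\coloneqq\sup\{\,u\in S_\tau:u\leq\sem{\varphi}_{\eta[X\mapsto u]}\,\}.
\end{align*}
The members of the set in the clause for $\mu$ are called \emph{prefixed points}. We omit $\eta$ for closed formulas. If $\varphi$ is closed and of type $\bullet$, then $\bS,s\Vdash\varphi$ means $\sem{\varphi}(s)=\top$.
\end{definition}

\section{The top-value problem}

The setting and definitions of this section come from \citet[Section~3]{TBG2026}. Let $\bB$ be a complete lattice, and let $F\colon\Set\to\Set$ preserve inclusions and weak wide pullbacks.

\begin{definition}
For a set $S$, an element $A\in FS$, and a function $h\colon S\to\bB$, put
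\[
  \suppt(A)\coloneqq\bigcap\{\,Z\subseteq S:A\in FZ\,\}
  \qquad\text{and}\qquad
  \Diamond_S(h)(A)\coloneqq\sup_{s\in\suppt(A)}h(s).
\]
The set $\suppt(A)$ is the \emph{support} of $A$.
\end{definition}

If $R\subseteq S$ and $A\in FR$, then the support of $A$ is the same subset of $R$ whether it is computed in $R$ or in $S$. Indeed, for $Z\subseteq S$, the functor $F$ sends the pullback square defining $R\cap Z$ to a weak pullback of inclusions, so $A\in FZ$ if and only if $A\in F(R\cap Z)$.

As in the cited paper, let $\Mod$ be a set of modalities for $F$ that contains $\Diamond$. Our proof uses nothing about $\Diamond$ beyond its defining formula.

\begin{definition}
An \emph{$(F,\bB)$-automaton} $\bA=(Q,\Sigma,\Delta,q_0,\heartsuit)$ has non-empty sets $Q$ of states and $\Sigma$ of letters, a map $\Delta\colon Q\to(FQ)^\Sigma\times\{0,1\}$, an initial state $q_0\in Q$, and a unary modality $\heartsuit\in\Mod$. Write $\delta(q,-)$ for the first component of $\Delta(q)$, and call $q$ \emph{accepting} if the second component is $1$. For $q\in Q$, $c\in\Sigma$, and $w\in\Sigma^*$, set
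\[
  \bA(q,\varepsilon)\coloneqq
  \begin{cases}\top,&\text{if $q$ is accepting},\\ \bot,&\text{otherwise},\end{cases}
  \qquad
  \bA(q,cw)\coloneqq\heartsuit_Q(\bA(-,w))(\delta(q,c)).
\]
The \emph{value} of $\bA$ is $\val(\bA)\coloneqq\sup_{w\in\Sigma^*}\bA(q_0,w)$, and the \emph{top-value problem} is to decide whether $\val(\bA)=\top$.
\end{definition}

The reduction uses the functor $T\coloneqq F(-)\times\Pow(\Sigma+\{\checkmark\})$, where $\Pow$ denotes the power set and $\checkmark$ is a fresh label. Each $\heartsuit\in\Mod$ gives a modality $\widetilde\heartsuit$ for $T$ that ignores the labels, and each label $\ell\in\Sigma+\{\checkmark\}$ gives a nullary modality that tests for it:
\[
  \widetilde\heartsuit_S(h_1,\dots,h_n)(A,U)\coloneqq\heartsuit_S(h_1,\dots,h_n)(A),
  \qquad
  \ell_S(A,U)\coloneqq
  \begin{cases}\top,&\text{if }\ell\in U,\\ \bot,&\text{otherwise}.\end{cases}
\]

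The following is Theorem~3.4 of \citet{TBG2026}. It is stated there with $Q$ finite, an assumption which neither proof uses. We regard the summands of a disjoint union as subsets of it.

\begin{theorem}\label{thm:main}
Let $\bB$ be a complete lattice, let $F$ preserve inclusions and weak wide pullbacks, and let $\bA=(Q,\Sigma,\Delta,q_0,\heartsuit)$ be an $(F,\bB)$-automaton with $\Sigma$ finite. Suppose we are given, for each $q\in Q$, an element $A_q\in F(Q\times\Sigma)$ with support $\{q\}\times\Sigma$. Let $\bS=(S,\sigma)$ be the $T$-coalgebra on $S\coloneqq Q+(Q\times\Sigma)$ with
\[
  \sigma(q)\coloneqq
  \begin{cases}(A_q,\{\checkmark\}),&\text{if $q$ is accepting},\\ (A_q,\varnothing),&\text{otherwise},\end{cases}
  \qquad
  \sigma(q,c)\coloneqq(\delta(q,c),\{c\}),
\]
and let
\[
  \varphi\coloneqq\Big(\mu G^{\bullet\to\bullet}.\lambda X^\bullet.\Big(X\lor\bigvee_{c\in\Sigma}G\big(\widetilde\Diamond(c\land\widetilde\heartsuit X)\big)\Big)\Big)\checkmark.
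\]
Then $\sem{\varphi}(q_0)=\val(\bA)$. Consequently, $\bS,q_0\Vdash\varphi$ if and only if $\val(\bA)=\top$.
\end{theorem}

\begin{proof}
For $w\in\Sigma^*$, let $a_w\in\bB^S$ equal $\bA(-,w)$ on $Q$ and $\bot$ on $Q\times\Sigma$, and put $v\coloneqq\sup_w a_w$. Then $\sem{\checkmark}=a_\varepsilon$ and $v(q_0)=\val(\bA)$. We show that $\sem{\varphi}=v$.

For $c\in\Sigma$, the monotone map $f_c\coloneqq\sem{\lambda X^\bullet.\widetilde\Diamond(c\land\widetilde\heartsuit X)}$ satisfies
\begin{equation}\label{eq:letter}
  f_c(a_w)=a_{cw}.
\end{equation}
Indeed, when $X$ denotes $a_w$, the formula $c\land\widetilde\heartsuit X$ has value $\bot$ outside $Q\times\{c\}$. By naturality of $\heartsuit$ along the inclusion $Q\subseteq S$, its value at $(q,c)$ is
\[
  \heartsuit_S(a_w)(\delta(q,c))=\heartsuit_Q(\bA(-,w))(\delta(q,c))=\bA(q,cw).
\]
At $q\in Q$, the modality $\widetilde\Diamond$ takes the supremum of these values over $\{q\}\times\Sigma$, giving $\bA(q,cw)$. At a state in $Q\times\Sigma$, it takes the supremum over a subset of $Q$, giving $\bot$. This proves \eqref{eq:letter}.

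By Definition~\ref{def:semantics}, $\sem{\varphi}$ is the infimum of $g(a_\varepsilon)$ over all prefixed points $g$, that is, over all monotone maps $g\colon\bB^S\to\bB^S$ such that
\begin{equation}\label{eq:prefixed}
  x\leq g(x)\quad\text{and}\quad g(f_c(x))\leq g(x)\qquad\text{for all $x\in\bB^S$ and $c\in\Sigma$}.
\end{equation}

\emph{Every such $g$ has $v\leq g(a_\varepsilon)$.} For each word $w=c_1\dots c_n$, \eqref{eq:letter} and \eqref{eq:prefixed} give
\[
  a_w\leq g(a_{c_1c_2\dots c_n})\leq g(a_{c_2\dots c_n})\leq\dots\leq g(a_\varepsilon).
\]

\emph{Some such $g$ has $g(a_\varepsilon)=v$.} Take
\[
  g(x)\coloneqq
  \begin{cases}v,&\text{if $x\leq a_w$ for some $w\in\Sigma^*$},\\ \top,&\text{otherwise}.\end{cases}
\]
This map is monotone because the condition in the first case is downward-closed. In the second case, \eqref{eq:prefixed} is trivial. In the first case, $x\leq a_w\leq v=g(x)$, and $f_c(x)\leq f_c(a_w)=a_{cw}$ gives $g(f_c(x))=v=g(x)$.

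Hence the infimum is $v$.
\end{proof}

For comparison, the proof of \citet[Lemma~3.4 and Theorem~3.5]{MKT2021} has three parts. An interchange of suprema shows that fixed-point iteration converges by stage $\omega$; an induction expands each approximant as a disjunction of nested formulas; and a second induction evaluates those formulas. \citet{TBG2026} follow the same route, recording the first two parts as a chain of equalities. Our identity \eqref{eq:letter} is essentially the one-letter calculation inside the third part, and is due to these authors. All the rest is replaced by the two italicised claims, in which the only induction is the displayed deletion of letters.

The map $g$ constructed above need not be the least fixed-point. For example, take $\heartsuit=\Diamond$, so that $f_c(\bot)=\bot$. The map sending $\bot$ to $\bot$ and everything else to $\top$ then satisfies \eqref{eq:prefixed}. So the least fixed-point sends $\bot$ to $\bot$, whereas $g(\bot)=v$. The proof is short because $g$ is allowed to overestimate at every argument except $a_\varepsilon$.

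\begin{remark}
\citet[Question~4.3]{TBG2026} ask for a reduction of the related problem of whether $\bA(q_0,w)=\top$ for some word $w$. Under the hypotheses of Theorem~\ref{thm:main}, the same proof gives one in the extension of the logic by threshold formulas described in their Section~2. There, $\lambda X^\bullet.[X]_{\{\top\}}$ denotes the monotone map $t$ with $t(x)(s)=\top$ if $x(s)=\top$, and $t(x)(s)=\bot$ otherwise. Replace the disjunct $X$ of $\varphi$ by $[X]_{\{\top\}}$. The first condition in \eqref{eq:prefixed} becomes $t(x)\leq g(x)$. Both italicised claims then hold with $v\coloneqq\sup_w t(a_w)$: the chain now starts with $t(a_w)\leq g(a_w)$, and $x\leq a_w$ implies $t(x)\leq v$. So the modified formula holds at $q_0$ exactly when some word has value $\top$.
\end{remark}

\section{Future work}

The proof suggests a question about the reach of its method.

\begin{question}
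For which closed formulas $(\mu G^{\bullet\to\bullet}.\psi)\chi$ is there, on every coalgebra, a prefixed point $g$ with at most two values such that $g(\sem{\chi})$ is the denotation of the formula?
\end{question}

In Theorem~\ref{thm:main}, the results of the recursive calls are combined only by disjunction, which is why one bound $v$ serves for all of them. The argument does not cover recursive calls that occur beneath a modality or inside the argument of another recursive call.

\phantomsection
\end{document}
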